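\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{continued}{Example 1 (continued)}

\newcommand{\blk}{\mathit{block}}
\newcommand{\wblk}{\mathit{wblock}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}

\title{Shorter Formulas for the Core and Strict Core\\ of Boolean Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We investigate how long a propositional formula must be in order to describe the stable partitions of a \emph{Boolean hedonic game}. For a game with $n$ players whose goals have total size $|G|$, the formulas of Aziz, Harrenstein, Lang, and Wooldridge for the core and the strict core have size of order $2^n|G|$. We show that, in the same language, size $O(1.619^n|G|^2)$ suffices for the core and size $O(1.842^n|G|^2)$ for the strict core, although our construction still takes time $2^n\,\mathrm{poly}(|G|)$. The exact bases are the golden ratio and an explicit constant $\sigma\approx1.841$. We prove that both are optimal, as is base~$2$ for Pareto optimality, in a black-box model where goals of arbitrary length count as single symbols, substitutions are not nested, and depth is sublinear. For Nash stability we determine the worst-case size of unrestricted formulas up to a factor $O(\log|G|)$.
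\end{abstract}

\section{Introduction}

In a hedonic game, a set of players is to be divided into coalitions, and each player judges the outcome by her own coalition alone \citep{DG80,BJ02}. \citet{AHLW15} introduced \emph{Boolean hedonic games}, in which this judgement is the truth value of a propositional goal over atoms of the form ``$i$ is with $j$''. Their central results translate solution concepts into the same language: for every game, they give a formula that holds in precisely the stable partitions. Such a formula can be conjoined with further requirements and passed to a propositional reasoner.

Some of these translations are short. Those for the core and the strict core are not, as they have a conjunct for every group of players that might deviate. With $n$ players and goals of total size $|G|$, their size is of order $2^n|G|$. Polynomial size is not to be expected for the strict core \citep{Pet17}. This leaves open whether it is necessary to go through all $2^n$ groups, and we know of no earlier bound with a base below~$2$ for either concept.

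In this paper, we show that it is not necessary. The core of every game is characterised by a formula of size $O(n\phi^n|G|^2)$, where $\phi=(1+\sqrt5)/2$, and the strict core by a formula of size $O(n^3\sigma^n|G|^2)$, where $1.840<\sigma<1.842$. No auxiliary variables are used. The saving is exponential whenever $|G|=2^{o(n)}$, and in particular for goals of polynomial size. The idea is to substitute goals into goals, so that one conjunct tests different groups at different partitions, and to combine these conjuncts with precomputed clauses. The gain lies in the size of the formula and not in the time needed to find it.

We then show that this method cannot be pushed further. We define \emph{schemata}, which may depend on the game in any way, and which may refer to goals, and to substitution instances of goals, without paying for the length of the goals. The formulas of \citeauthor{AHLW15} and our own come from schemata of constant depth. For schemata of depth $o(n)$ with unnested substitutions, we prove that the optimal bases for the core, the strict core, and Pareto optimality are exactly $\phi$, $\sigma$, and $2$. These lower bounds rely on no complexity assumption, but the games attaining them may have exponentially long goals. We also consider Nash stability, the remaining concept to which \citet{AHLW15} assign an exponential formula. Here size $(n+1)|G|$ suffices, and we prove a worst-case lower bound of $\Omega(n|G|/\log|G|)$ for all formulas of the language.

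\section{Preliminaries}

We use the framework of \citet{AHLW15}, with some additional notation. Logarithms are to base~$2$.

\paragraph{Partitions and formulas}
Let $N$ be a set of $n\ge2$ players. A \emph{group} is a subset of $N$. For a partition $\pi$ of $N$, the coalition containing $i$ is $\pi(i)$. The language $L_N$ has an atom $ij$, also written $ji$, for every two distinct players, the constants $\top,\bot$, and the connectives $\neg,\wedge,\vee$. We let $\pi\models ij$ if and only if $\pi(i)=\pi(j)$. The \emph{size} $|\chi|$ of a formula $\chi$ is its number of occurrences of atoms and constants.

\paragraph{Boolean hedonic games}
A game $G$ gives each player $i$ a \emph{goal} $\gamma_i\in L_N$ in which only atoms $ij$ involving $i$ occur. We put $|G|=\sum_i|\gamma_i|$, so that $|G|\ge n$. A group $T$ containing $i$ is \emph{satisfactory} to $i$ if $\gamma_i$ holds when $ij$ is made true exactly for $j\in T$. Any choice of satisfactory groups can be expressed by goals in disjunctive normal form. We write
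\[
T^+=\{i\in T: T\text{ is satisfactory to }i\},\qquad T^-=T\setminus T^+,
\]
and we let $U(\pi)=\{i:\pi\not\models\gamma_i\}$ be the set of players left unsatisfied by $\pi$.

\paragraph{Solution concepts}
A group $T$ \emph{blocks} $\pi$ if it is non-empty and all its members gain by forming it, that is, if
\[
T\ne\emptyset,\qquad T^-=\emptyset,\qquad T\subseteq U(\pi).
\]
It \emph{weakly blocks} $\pi$ if no member loses and some member gains, that is, if
\[
T^-\subseteq U(\pi),\qquad T^+\cap U(\pi)\ne\emptyset.
\]
The \emph{core} consists of the partitions that no group blocks, and the \emph{strict core} of those that no group weakly blocks. A partition $\pi$ is \emph{Pareto optimal} if no $\pi'$ has $U(\pi')\subsetneq U(\pi)$. It is \emph{Nash stable} if there are no $i\in U(\pi)$ and $S\in\pi\cup\{\emptyset\}$ such that $S\cup\{i\}$ is satisfactory to $i$.

A formula \emph{characterises} a solution concept in $G$ if the partitions satisfying it are exactly the solutions of $G$. As in \citet{AHLW15}, the definition places no condition on how the formula is obtained from the game.

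\begin{example}
Let $N=\{1,2,3,4\}$ and
\[
\gamma_1=12\vee13,\quad \gamma_2=21\vee24,\quad \gamma_3=31\vee34,\quad \gamma_4=42\wedge43.
\]
Partition $[1|2|34]$ leaves players $1$, $2$, and $4$ unsatisfied and is blocked by $\{1,2\}$. Partition $[123|4]$ leaves only player $4$ unsatisfied and is in the core. It is not in the strict core, because $N$ weakly blocks it.
\end{example}

\section{Schemata and Deviation}

In this section, we introduce a notation for formulas that are assembled from goals by substitution. We use it to express deviations by a group whose membership depends on the partition.

\paragraph{Syntax}
Take a new atom $g_i$ for each player $i$, to stand for her goal. A \emph{plain formula} is any formula over the atoms $ij$ and $g_i$. An \emph{instance} is an expression $g_i[\tau]$, where $\tau=(\tau_j)_{j\ne i}$ is a tuple of plain formulas. Thus, instances are not nested. If $\tau$ also has an entry $\tau_i$, that entry is dropped in $g_i[\tau]$.

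A \emph{schema of depth $0$} is a plain formula, an instance, or a negated instance. A \emph{schema of depth $d+1$} is a conjunction or disjunction of one or more schemata of depth at most $d$. Connectives inside plain formulas do not count towards the depth. The \emph{size} of a schema is its number of occurrences of atoms and constants, including the head and the arguments of each instance. By the De Morgan laws, negating a schema changes neither its size nor its depth.

\paragraph{Semantics}
Given a game $G$, the \emph{expansion} $\Psi^G\in L_N$ of a schema $\Psi$ is formed as follows. In plain formulas, each $g_i$ is replaced by $\gamma_i$. An instance $g_i[\tau]$ is replaced by the result of simultaneously substituting $\tau_j^G$ for $ij$ in $\gamma_i$, for all $j\ne i$. When $G$ is understood, we write $\pi\models\Psi$ for $\pi\models\Psi^G$. A schema characterises a concept in $G$ if its expansion does.

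At a partition $\pi$, the instance $g_i[\tau]$ \emph{names} the group $\{i\}\cup\{j\ne i:\pi\models\tau_j\}$. By the definition of substitution,
\begin{equation}\label{eq:subst}
\pi\models g_i[\tau]\quad\text{iff}\quad\text{the group it names at $\pi$ is satisfactory to $i$.}
\end{equation}
The core and strict core formulas of \citet{AHLW15} are expansions of schemata in which every $\tau_j$ is a constant.

\paragraph{Characterising group deviations}
For a tuple $\tau=(\tau_j)_{j\in N}$ of plain formulas, define two schemata of depth at most $3$:
\begin{align*}
\blk(\tau)&=\Big(\bigvee_{i\in N}\tau_i\Big)\wedge\bigwedge_{i\in N}\big(\neg\tau_i\vee(\neg g_i\wedge g_i[\tau])\big),\\
\wblk(\tau)&=\Big(\bigvee_{i\in N}(\tau_i\wedge\neg g_i\wedge g_i[\tau])\Big)\wedge\bigwedge_{i\in N}\big(\neg\tau_i\vee\neg g_i\vee g_i[\tau]\big).
\end{align*}
For groups $W$ and $W'$, let $\tau^{W,W'}_j$ be $\top$ if $j$ is in both, $\neg g_j$ if $j$ is only in $W$, $g_j$ if $j$ is only in $W'$, and $\bot$ if $j$ is in neither.

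\begin{lemma}\label{lem:probe}
Let $\pi$ be a partition, $\tau=\tau^{W,W'}$, and $T=(W\cap U(\pi))\cup(W'\setminus U(\pi))$. Then $\pi\models\blk(\tau)$ if and only if $T$ blocks $\pi$, and $\pi\models\wblk(\tau)$ if and only if $T$ weakly blocks $\pi$. Both schemata have size $O(n^2)$, and their expansions have size $O(|G|^2)$.
\end{lemma}

\begin{proof}
We have $T=\{j:\pi\models\tau_j\}$. For $i\in T$, the instance $g_i[\tau]$ therefore names $T$, and by~\eqref{eq:subst} it holds if and only if $i\in T^+$. Moreover, $\neg g_i$ holds if and only if $i\in U(\pi)$. The two schemata thus restate the definitions of blocking and weak blocking. Each uses $\tau_i$, $g_i$, and $g_i[\tau]$ a bounded number of times for each $i$. The instance $g_i[\tau]$ has size $n$, and its expansion has size at most $|\gamma_i|\,|G|$.
\end{proof}

\begin{continued}
Let $\tau=(\neg g_1,\neg g_2,\neg g_3,\bot)$. The single schema $\blk(\tau)$ detects that $\{1,2\}$ blocks $[1|2|34]$, that $\{1,3\}$ blocks $[1|3|24]$, and that $\{1,2,3\}$ blocks $[1|2|3|4]$.
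\end{continued}

\section{Characterising Solutions}

We now state the main result and prove its upper bounds. For $x,y\ge0$, let
\[
H(x,y)=x\log\frac{x+y}{x}+y\log\frac{x+y}{y},
\]
where a term with coefficient $0$ is $0$. This function is continuous and homogeneous of degree one. Define $\sigma$ by
\begin{equation}\label{eq:sigma}
\log\sigma=\max_{\substack{x,y,z\ge0\\x+y+z=1}}\min\{H(x,z),\;H(x,y)+z\}.
\end{equation}
Then $1.840<\sigma<1.842$. Indeed, at $(x,y,z)=(0.39,0.11,0.5)$ both terms exceed $0.88$. In the other direction, use $H(u,v)\le-u\log p-v\log(1-p)$, with $p=0.426$ in the first term and $p=0.7825$ in the second. Averaging the two bounds with weights $0.6$ and $0.4$ gives a linear form in $x,y,z$ whose coefficients are all below $0.881$.

\begin{theorem}\label{thm:main}
Let $\theta$ be core stability, strict core stability, or Pareto optimality, and let $\beta$ be $\phi$, $\sigma$, or $2$, respectively.
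\begin{enumerate}
\item[(i)] In every game $G$ with $n$ players, $\theta$ is characterised by a schema of depth at most $4$ and size $O(n^5\beta^n)$. Its expansion in $L_N$ has size
\[
O(n\phi^n|G|^2),\qquad O(n^3\sigma^n|G|^2),\qquad\text{or}\qquad O(2^n|G|),
\]
respectively.
\item[(ii)] Let $d(n)=o(n)$. For all large $n$, there is a game with $n$ players in which every schema of depth at most $d(n)$ that characterises $\theta$ has size at least $\beta^{\,n-o(n)}$.
\end{enumerate}
\end{theorem}

Part (i) consists of Propositions~\ref{prop:core}--\ref{prop:pareto}. Part (ii) is proved in Section~\ref{sec:lower}.

\paragraph{Core stability}
Call $X\subseteq N$ \emph{blocked} if it contains a non-empty group $T$ with $T^-=\emptyset$. Supersets of blocked sets are blocked, and $\pi$ is in the core if and only if $U(\pi)$ is not blocked. A set $W$ can help to recognise $X$ as blocked in two ways. If $W\cap X=T$, it singles out the blocking group. If $T\subseteq W\subseteq X$, then $W$ is itself blocked, and this fact can be recorded in advance. For a random $W$, the first event is unlikely when $X\setminus T$ is large and the second when $N\setminus X$ is large. Since these two sets are disjoint, they cannot both be very large.

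\begin{proposition}\label{prop:core}
The core of every game is characterised by a schema of depth at most $4$ and size $O(n^3\phi^n)$ whose expansion has size $O(n\phi^n|G|^2)$.
\end{proposition}

\begin{proof}
Draw $W\subseteq N$ by including each player independently with probability $\phi^{-1}$, and note that $1-\phi^{-1}=\phi^{-2}$. For every blocked $X$, fix a non-empty $T_X\subseteq X$ with $T_X^-=\emptyset$. With $a=|T_X|$, $b=|X\setminus T_X|$, and $c=|N\setminus X|$,
\[
\Pr[W\cap X=T_X]=\phi^{-a-2b},\qquad \Pr[T_X\subseteq W\subseteq X]=\phi^{-a-2c}.
\]
The product of these probabilities is $\phi^{-2n}$, so one of them is at least $\phi^{-n}$. Say that $W$ \emph{serves} $X$ if one of the two events occurs. Among $\lceil n\phi^n\rceil$ independent draws, the probability that none serves a given $X$ is at most $e^{-n}$. As $2^ne^{-n}<1$, some family $\mathcal W$ of at most $\lceil n\phi^n\rceil$ sets serves every blocked set. Put
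\[
\Psi=\bigwedge_{W\in\mathcal W}\neg\blk(\tau^{W,\emptyset})\;\wedge\bigwedge_{\substack{W\in\mathcal W\\ W\text{ blocked}}}\;\bigvee_{i\in W}g_i.
\]

If $\pi$ is in the core, the conjuncts of the first kind hold by Lemma~\ref{lem:probe}. Those of the second kind hold because $U(\pi)$ contains no blocked set. If $\pi$ is not in the core, take $W\in\mathcal W$ serving $X=U(\pi)$. If $W\cap X=T_X$, then $\pi\models\blk(\tau^{W,\emptyset})$. If $T_X\subseteq W\subseteq X$, then $W$ is blocked and $\pi\not\models\bigvee_{i\in W}g_i$. In both cases $\pi\not\models\Psi$. The size bounds follow from Lemma~\ref{lem:probe}.
\end{proof}

\begin{continued}
The blocked sets are those containing $\{1,2\}$, $\{1,3\}$, or $\{2,3,4\}$. With $\tau$ as before, $\blk(\tau)$ recognises all of them except $\{2,3,4\}$ itself. Hence $\neg\blk(\tau)\wedge(g_2\vee g_3\vee g_4)$ characterises the core.
\end{continued}

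\paragraph{Strict core stability}
Call $X$ \emph{weakly blocked} if some group $T$ has $T^-\subseteq X$ and $T^+\cap X\ne\emptyset$. This property also passes to supersets, and $\pi$ is in the strict core if and only if $U(\pi)$ is not weakly blocked. The group $T$ may now have members outside $X$. Guessing them accounts for the summand $z$ in~\eqref{eq:sigma}.

\begin{proposition}\label{prop:strict}
The strict core of every game is characterised by a schema of depth at most $4$ and size $O(n^5\sigma^n)$ whose expansion has size $O(n^3\sigma^n|G|^2)$.
\end{proposition}

\begin{proof}
For every weakly blocked $X$, fix a witnessing group $T_X$ and put $A_X=T_X\cap X$. The set $A_X$ is non-empty and is itself weakly blocked, with the same witness. Call $(a,b,c)=(|A_X|,|X\setminus A_X|,|N\setminus X|)$ the \emph{type} of $X$. There are at most $n^2$ types.

For a given type, draw sets $Y,W,W'$ by including each player independently with probabilities $a/(a+c)$, $a/(a+b)$, and $1/2$, respectively. For every $X$ of that type,
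\begin{align*}
\Pr[A_X\subseteq Y\subseteq X]&=2^{-H(a,c)},\\
\Pr[(W\cap X)\cup(W'\setminus X)=T_X]&=2^{-H(a,b)-c}.
\end{align*}
By~\eqref{eq:sigma} and homogeneity, one of these probabilities is at least $\sigma^{-n}$. Make $\lceil n\sigma^n\rceil$ independent draws for each type. With probability at least $1-2^ne^{-n}>0$, every weakly blocked $X$ has a draw for which one of the two events occurs. Fix such draws. Let $\Psi$ be the conjunction of $\neg\wblk(\tau^{W,W'})$ over all drawn pairs $(W,W')$ and of $\bigvee_{i\in Y}g_i$ over all drawn sets $Y$ that are weakly blocked.

A partition $\pi$ in the strict core satisfies every conjunct, by Lemma~\ref{lem:probe} and because $U(\pi)$ contains no weakly blocked set. For any other $\pi$, take a successful draw for $X=U(\pi)$. If the first event occurs, $Y$ is weakly blocked and its clause fails at $\pi$. If the second occurs, $\pi\models\wblk(\tau^{W,W'})$. The size bounds again follow from Lemma~\ref{lem:probe}.
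\end{proof}

Both formulas can be produced in time $2^n\,\mathrm{poly}(|G|)$, with error probability at most $(2/e)^n$. The only step beyond sampling is to tabulate the blocked or weakly blocked sets. For this, one marks all non-empty $T$ with $T^-=\emptyset$, or all sets $T^-\cup\{i\}$ with $i\in T^+$, and closes upwards.

A faster construction of any characterisation of the core would give an equally fast algorithm for satisfiability. Given a formula in $x_1,\dots,x_n$, let each player find a group satisfactory if it has at least two members and its characteristic vector is a model. The partition into singletons is then in the core if and only if there is no model with at least two true variables.

\paragraph{Pareto optimality}
For this concept we use precomputed clauses only.

\begin{proposition}\label{prop:pareto}
In every game, Pareto optimality is characterised by a plain formula of size at most $n2^n$ whose expansion has size at most $2^n|G|$.
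\end{proposition}

\begin{proof}
Take the conjunction of $\bigvee_{i\in Y}g_i$ over all $Y$ that strictly contain $U(\pi')$ for some partition $\pi'$, or $\top$ if there is no such $Y$. It fails at $\pi$ if and only if $U(\pi')\subsetneq Y\subseteq U(\pi)$ for some $Y$ and $\pi'$.
\end{proof}

\paragraph{Nash stability}
A single deviator can identify the coalition she joins by one of its members. This gives the upper bound below, for which we claim no novelty. The lower bound shows that the resulting factor $n$ is nearly unavoidable. It holds for all formulas of $L_N$ and adapts the method of \citet{And87}.

\begin{proposition}\label{prop:nash}
In every game, Nash stability is characterised by a formula of size at most $(n+1)|G|$. For all sufficiently large $q$ and all $m\ge1$, there is a game with $n=(q+1)m+1$ players and $2^{q/2}m\le|G|\le q2^{q+1}m$ in which every formula of $L_N$ characterising Nash stability has size at least
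\[
m|G|/4=\Omega(n|G|/\log|G|).
\]
\end{proposition}

\begin{proof}
For $j\ne i$, let $\tau^{i,j}$ have entry $\top$ at $j$ and entry $jl$ at every $l\notin\{i,j\}$. Let all entries of $\tau^{i,i}$ be $\bot$. The corresponding instances with head $g_i$ name $\pi(j)\cup\{i\}$ and $\{i\}$. By~\eqref{eq:subst}, the schema $\bigwedge_i(g_i\vee\bigwedge_j\neg g_i[\tau^{i,j}])$ characterises Nash stability, and its expansion has size $(n+1)|G|$.

There are $2^{2^q-q-1}$ Boolean functions of $q$ variables that are false whenever at most one variable is true. Only $q^{O(s)}$ functions have formulas of size at most $s$. For large $q$, one of the former, say $f$, therefore has minimum formula size $L$ with $q+1\le2^{q/2}\le L\le q2^q$.

The players are a player $*$, hosts $z_t$ for $t\in\Z_m$, and guests $(p,t)$ for $1\le p\le q$ and $t\in\Z_m$. The goal of $*$ is a smallest formula for $f$ in which the $p$th variable is replaced by the disjunction of the $m$ atoms joining $*$ to the guests $(p,t)$. All other goals are $\top$. Thus $mL\le|G|=mL+(q+1)m\le2mL$.

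Let $\chi$ characterise Nash stability, and choose $s_1,\dots,s_q\in\Z_m$ uniformly and independently. For a Boolean matrix $y=(y_{p,t})$, form a partition as follows. Player $*$ is alone and the hosts are in different coalitions. Guest $(p,t+s_p)$ is with $z_t$ if $y_{p,t}$ is true, and is alone otherwise. Player $*$ is unsatisfied and gains nothing by joining a lone guest. The partition is thus Nash stable if and only if
\begin{equation}\label{eq:nash}
\bigwedge_{t\in\Z_m}\neg f(y_{1,t},\dots,y_{q,t}).
\end{equation}
As a function of $y$, each atom of $L_N$ is identically false with probability at least $1-1/m$. Otherwise it is a variable or a conjunction of two variables. For some choice of the shifts, $\chi$ therefore yields a formula for~\eqref{eq:nash} with at most $2|\chi|/m$ occurrences of variables. Making all columns but one false leaves a formula for $\neg f$, so each column contributes at least $L$ occurrences. Hence $|\chi|\ge m^2L/2\ge m|G|/4$. Finally, $m=(n-1)/(q+1)$ and $q\le2\log|G|$.
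\end{proof}

\section{Lower Bounds for Schemata}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(ii), treating the three concepts together. We construct $\beta^{\,n-o(n)}$ partitions, the status of each of which is decided by one player's opinion of one group. These groups are hidden so well that a small schema fails to name the relevant group at half of the partitions. We then show that a schema of sublinear depth cannot make up for this by asking about other groups.

Throughout, $n$ is large. We take schemata to be normalised so that negations apply only to atoms and instances, and so that every conjunction and disjunction has at least two arguments. This increases neither size nor depth. A schema of size at most $t$ is then a string of length $O(t)$ over $O(n^2)$ symbols. Hence there are at most $n^{c_0t}$ of them, for an absolute constant $c_0$.

\paragraph{Players and test partitions}
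Let $k=2\lfloor(\log n)/4\rfloor$ and $m=\lfloor(n-1)/(k+4)\rfloor$. Choose disjoint \emph{cells} $C_1,\dots,C_m$ of $k$ players each, with union $C$, and a player $*\notin C$. All other players are \emph{helpers}. Among the helpers, choose disjoint sets $P$ and $P'$ of size $2m$ and identify each with $\Z_{2m}$. Note that $km=n-o(n)$, $m=o(n)$, and $2^k\le\sqrt n\le2m$.

Fix integers $a\ge1$ and $b,c\ge0$ with $a+b+c=k$, as follows.
\begin{itemize}
\item For the core, $(a,b,c)/k$ tends to $(x,y,y)$, where $x=\phi y$ and $x+2y=1$. Here $x/(x+y)=\phi^{-1}$, and so $H(x,y)=(x+2y)\log\phi=\log\phi$.
\item For the strict core, $(a,b,c)/k$ tends to a maximiser in~\eqref{eq:sigma}.
\item For Pareto optimality, $a=c=k/2$ and $b=0$.
\end{itemize}
Let $\Omega$ consist of the sets $X\subseteq C$ with exactly $a+b$ members in each cell. For each $\ell$, fix a surjection $D_\ell$ from $\Z_{2m}$ onto the $(a+b)$-subsets of $C_\ell$. A \emph{display} is a group $C_\ell\cup\{u,v\}$ with $u\in P$ and $v\in P'$, and we say that it \emph{shows} $D_\ell(u+v)$.

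For each $X\in\Omega$, fix a partition $\pi_X$ consisting of singletons and of $m$ displays that show $X\cap C_1,\dots,X\cap C_m$. The displays can be chosen one after another: there are $2m$ pairs $(u,v)$ with a given sum, and earlier displays rule out at most $2(m-1)$ of them.

All games below will satisfy
\begin{equation}\label{eq:U}
U(\pi_X)=X\cup(N\setminus C)\qquad\text{for all }X\in\Omega.
\end{equation}
We can therefore evaluate plain formulas at $\pi_X$ already now, taking $g_i$ to be true if and only if $i\in C\setminus X$. In particular, the group that an instance names at $\pi_X$ is fixed before the random choices that follow.

\paragraph{Hiding the decisive groups}
For disjoint $A,B\subseteq C_\ell$ of sizes $a$ and $b$, call $L\subseteq C_\ell$ a \emph{label} for $(A,B)$ if
\[
\begin{array}{ll}
L=A&\text{in the case of the core,}\\
L\cap(A\cup B)=A&\text{in the case of the strict core,}\\
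|L|=k/2&\text{in the case of Pareto optimality.}
\end{array}
\]
The number $\lambda$ of labels is $1$, $2^c$, or $\binom{k}{k/2}$, respectively. Put
\[
R=\min\Big\{\binom{a+c}{a},\;\lambda\binom{a+b}{a}\Big\},\qquad M=\binom{k}{c}.
\]
As $\log\binom{u+v}{u}=H(u,v)-O(\log k)$ for $u+v\le k$, we have $R=\beta^{\,k-o(k)}$ in all three cases. Hence $R^m=\beta^{\,n-o(n)}$.

We build a random $R$-ary tree of height $m$. Independently of all other nodes, each node at distance $\ell-1$ from the root makes the following uniform choices. It draws a $b$-subset $B$ of $C_\ell$, then $R$ distinct $a$-subsets $A$ of $C_\ell\setminus B$, and then a label $L$ for each of the pairs $(A,B)$. Its $R$ outgoing edges receive the \emph{marks} $(A\cup B,L)$.

A mark $(Y,L)$ determines $A$ and $B$: we have $A=Y\cap L$ for the two core concepts and $A=Y$ for Pareto optimality. For any node and any fixed pair $(Y,L)$, it follows that
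\begin{equation}\label{eq:mark}
\Pr[\text{some outgoing edge is marked }(Y,L)]
\le\frac{R}{\binom kb\binom{a+c}{a}\lambda}
\le\frac{\binom{a+b}{a}}{\binom kb\binom{a+c}{a}}=\frac1M.
\end{equation}

The first components of the marks on the path to a leaf have a union $X\in\Omega$, and different leaves give different sets. Let $\X$ be the family of these $R^m$ sets. For $X\in\X$, let $L_X$ be the union of the labels on its path.

\begin{lemma}\label{lem:pairs}
In the cases of the core and the strict core, for all $X,X'\in\X$,
\[
L_{X'}\cap X'\subseteq X\quad\text{if and only if}\quad X'=X.
\]
\end{lemma}

\begin{proof}
The ``if'' direction is clear. If $X'\ne X$, consider the node at which their paths separate. In the corresponding cell, $X$ is $A\cup B$ and $X'$ is $A'\cup B$, where $A$ and $A'$ are distinct $a$-sets disjoint from $B$. Then $A'\subseteq L_{X'}\cap X'$ but $A'\not\subseteq A\cup B$.
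\end{proof}

The next lemma says that no rule fixed in advance is likely to find many of the sets $L_X$.

\begin{lemma}\label{lem:moment}
Let $\psi:\Omega\to2^C$ be a fixed function, let $Z$ be the number of $X\in\X$ with $\psi(X)=L_X$, and let $\mu=1/(R2^m)$. Then $\E[e^{\mu Z}]\le e$.
\end{lemma}

\begin{proof}
For $0\le j\le m$, define $\Omega_j$ and a random tree of height $j$ as above, using only the last $j$ cells. Thus $|\Omega_j|=M^j$. Let $\psi$ now be a \emph{partial} function from $\Omega_j$ to sets of players in these cells. Say that it has \emph{density} $w$ if it is defined on $wM^j$ sets. Let $Z$ count the leaves $X$ at which $\psi(X)$ is defined and equals $L_X$. We show by induction on $j$ that
\[
\E[e^{\mu Z}]\le\exp(\mu2^jw).
\]
For $j=m$ and $w=1$, this gives the bound $e^{1/R}\le e$.

If $j=0$, the only leaf has $X=L_X=\emptyset$, and $Z=w\in\{0,1\}$. Let $j\ge1$. For subsets $Y,L$ of $C_{m-j+1}$ with $|Y|=a+b$, define a partial function $\psi_{Y,L}$ on $\Omega_{j-1}$. It is defined at $X'$ if $\psi(Y\cup X')$ is defined and meets $C_{m-j+1}$ in exactly $L$, and its value is then $\psi(Y\cup X')\setminus L$. The densities $w_{Y,L}$ of these functions sum to $Mw$.

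Let $\omega$ be the sum of $w_{Y,L}$ over the $R$ marks at the root. Then $\omega\le R$, and $\E[\omega]\le w$ by~\eqref{eq:mark}. Given these marks, $Z$ is the sum of the counts for the functions $\psi_{Y,L}$ in $R$ independent subtrees. The induction hypothesis yields
\[
\E[e^{\mu Z}]\le\E[\exp(\mu2^{j-1}\omega)]\le1+\mu2^j\,\E[\omega]\le\exp(\mu2^jw).
\]
The middle step uses $\mu2^{j-1}\omega\le1$ and the inequality $e^u\le1+2u$ for $0\le u\le1$.
\end{proof}

An instance \emph{hits} $X\in\X$ if the group it names at $\pi_X$ meets $C$ in exactly $L_X$. Put $K=nR2^m=2^{o(n)}$. By Lemma~\ref{lem:moment} and Markov's inequality, a given instance of size $t$ hits more than $Kt$ sets with probability at most $e^{1-nt}$. Since $\sum_{t\ge1}n^{c_0t}e^{1-nt}<1$, we can fix a tree for which
\begin{equation}\label{eq:hits}
\text{every instance of size $t$ hits at most $Kt$ members of $\X$.}
\end{equation}
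Applying~\eqref{eq:hits} to the instances $g_*[\tau]$ with constant arguments, which have size $n$, shows that at most $Kn$ sets $X$ share the same $L_X$. We can thus fix a subfamily $\X'\subseteq\X$ on which $X\mapsto L_X$ is injective and whose size $r$ satisfies
\[
2^n\ge r\ge R^m/(Kn)=\beta^{\,n-o(n)}.
\]

\paragraph{The games}
For each $h\in\{0,1\}^{\X'}$, define a game $G_h$ by the following rules.
\begin{enumerate}
\item A display on cell $C_\ell$ that shows $Y$ is satisfactory exactly to the members of $C_\ell\setminus Y$.
\item For $X\in\X'$, the group $T_X=L_X\cup\{*\}$ is satisfactory to $*$ if and only if $h_X=1$. In the case of the core, it is satisfactory to all members of $L_X$. In the other two cases, it is satisfactory to $i\in L_X$ if and only if $i\notin X$.
\item In the case of Pareto optimality only, fix a helper $o$. For $X\in\X'$, the group $T'_X=(C\setminus L_X)\cup\{o\}$ is satisfactory exactly to the members of $C\setminus(L_X\cup X)$.
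\end{enumerate}
No other group is satisfactory to anyone. The three kinds of group contain two, zero, and one helpers, respectively, and the sets $L_X$ are distinct, so the rules do not conflict. None of the listed groups is a singleton. Consequently~\eqref{eq:U} holds in every $G_h$.

\begin{lemma}\label{lem:games}
For $X\in\X'$, the partition $\pi_X$ satisfies $\theta$ in $G_h$ if and only if $h_X=0$.
\end{lemma}

\begin{proof}
\emph{Core.} The non-empty groups that are satisfactory to all their members are the $T_{X'}$ with $h_{X'}=1$. By~\eqref{eq:U}, such a group blocks $\pi_X$ if and only if $L_{X'}\subseteq X$. In this case of the construction $L_{X'}\subseteq X'$, so by Lemma~\ref{lem:pairs} the condition is equivalent to $X'=X$.

\emph{Strict core.} A weakly blocking group $T$ has $T^+\ne\emptyset$, so it is one of the listed groups. Suppose $T$ is a display on $C_\ell$ showing $Y$. Then $T^-\subseteq U(\pi_X)$ forces $Y\subseteq X\cap C_\ell$. These sets have the same size and are therefore equal, whence $T^+\cap U(\pi_X)=\emptyset$. So no display weakly blocks. For $T=T_{X'}$, the condition $T^-\subseteq U(\pi_X)$ says that $L_{X'}\cap X'\subseteq X$, that is, $X'=X$. Finally, $T_X^+\cap U(\pi_X)$ is $\{*\}$ if $h_X=1$ and is empty otherwise.

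\emph{Pareto optimality.} Partition $\pi_X$ satisfies exactly the $km/2$ players in $C\setminus X$. If $h_X=1$, the partition consisting of $T_X$, $T'_X$, and singletons satisfies these players and also $*$.

Conversely, suppose that $\pi'$ satisfies a strict superset of $C\setminus X$. Every group of the second or third kind meets every cell. If $\pi'$ contained a display, it would thus contain no such group, and it would satisfy at most $k/2$ players per cell and nobody else. So $\pi'$ contains no display. It contains at most one group $T_{X'}$, as these share $*$, and at most one group $T'_{X''}$, as these share $o$. If it contains both, disjointness gives $L_{X'}\subseteq L_{X''}$. These sets have equal size, so $X'=X''$. In every case there is an $X'\in\X'$ such that all satisfied players lie in $(C\setminus X')\cup\{*\}$, with $*$ satisfied only if $h_{X'}=1$. It follows that $X'\subseteq X$, and hence $X'=X$. The additional satisfied player must then be $*$, and so $h_X=1$.
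\end{proof}

\paragraph{Counting the games that one schema characterises}
A \emph{$p$-random restriction} leaves each variable free independently with probability $p$ and gives the others uniform random values. We use the following form of the switching lemma.

\begin{theorem}[{\citealp[Theorem~1.1]{HMS23}}]\label{thm:hms}
There is an absolute constant $c_1\ge1$ with the following property. Let $\delta\ge1$, and let $F$ be a formula of depth at most $\delta+1$, built from at most $S$ occurrences of literals and constants by conjunctions and disjunctions of unbounded arity. Put $\Delta=\big(c_1(1+(\log S)/\delta)\big)^{\delta}$. For all $p\in[0,1]$ and integers $t\ge0$, the probability that $F$ has decision tree depth at least $t$ after a $p$-random restriction is at most $(p\Delta)^t$.
\end{theorem}

\begin{lemma}\label{lem:few}
Let $d=d(n)=o(n)$. There is a $\Delta=2^{o(n)}$ such that every schema of depth at most $d$ and size at most $r/(2K)$ characterises $\theta$ in at most a fraction $4\cdot2^{-r/(4\Delta)}$ of the games $G_h$.
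\end{lemma}

\begin{proof}
Let $\Psi$ be such a schema. The sizes of its instances sum to at most $r/(2K)$. By~\eqref{eq:hits}, the set $I$ of those $X\in\X'$ that no instance of $\Psi$ hits has at least $r/2$ members.

For $X\in I$, let $F_X(h)$ be the truth value of $\Psi$ at $\pi_X$ in $G_h$. By~\eqref{eq:U}, the values of plain formulas at $\pi_X$ do not depend on $h$, and neither do the groups named by instances. By~\eqref{eq:subst}, the value of an instance is then independent of $h$ unless it has head $g_*$ and names some $T_{X'}$. In that case its value is $h_{X'}$, and $X'\ne X$ because the instance does not hit $X$. Thus $F_X$ has a formula of depth at most $d$, with at most $r$ occurrences of literals and constants, in which $h_X$ does not occur. Let
\[
F=\bigwedge_{X\in I}\big((F_X\wedge\neg h_X)\vee(\neg F_X\wedge h_X)\big).
\]
By Lemma~\ref{lem:games}, $F(h)$ is true whenever $\Psi$ characterises $\theta$ in $G_h$. Moreover, if $F(h)$ is true, then flipping any single bit $h_X$ with $X\in I$ makes it false.

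Apply Theorem~\ref{thm:hms} to $F$ with $\delta=d+2$ and $S=2^{2n+2}$. As $\delta=o(n)$, we have $\log\Delta=O(\delta\log(n/\delta))=o(n)$. Put $p=1/(2\Delta)$ and $t=\lfloor p|I|\rfloor$, and let $\alpha$ be the fraction of all $h$ that satisfy $F$. Generate a $p$-random restriction by drawing a uniform $h$ and, independently, the set $J$ of free variables.

A median of a binomial distribution is at least the integer part of its mean. Hence, with probability at least $\alpha/2$, both $F(h)$ is true and $|J\cap I|\ge t$. When this happens, every decision tree for the restricted formula must, on input $h$, query all variables in $J\cap I$, and so has depth at least $t$. Therefore $\alpha/2\le2^{-t}$. Since $t\ge r/(4\Delta)-1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that in every $G_h$ some schema of depth at most $d(n)$ and size at most $s$ characterises $\theta$. If $s\le r/(2K)$, then Lemma~\ref{lem:few} and our count of schemata give $n^{c_0s}\cdot4\cdot2^{-r/(4\Delta)}\ge1$. In any case, therefore,
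\[
s\ge\min\Big\{\frac{r}{2K},\;\frac{r/(4\Delta)-2}{c_0\log n}\Big\}.
\]
As $r\ge\beta^{\,n-o(n)}$ and both $K$ and $\Delta$ are $2^{o(n)}$, we obtain $s\ge\beta^{\,n-o(n)}$.
\end{proof}

\section{Related Work and Conclusions}

The closest work is that of \citet{AHLW15}, from which we take the language, the notion of characterisation, and the use of substitution to describe deviations. Propositions~\ref{prop:core} and~\ref{prop:strict} improve their Corollary~1. Later work on these games has concentrated on computation. \citet{Pet16} showed that a partition that is both core stable and individually stable always exists, and that core stable partitions are hard to find. \citet{Pet17} proved that non-emptiness of the strict core is $\Sigma_2^p$-complete, and pointed out that this speaks against polynomial characterisations. \citet{CNHJ25,CNHJ26} obtained complexity results and SAT-based algorithms for envy-free Pareto optimal outcomes and for variants of Nash stability. Our results concern the growth rate of the formulas themselves. In the model of Theorem~\ref{thm:main}, this rate is different for the core, the strict core, and Pareto optimality.

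Several of our tools have precedents elsewhere. Trading search against precomputed tables goes back to \citet{Hel80}, and \citet{HIW24} and \citet{MP24} used it to obtain circuits that beat exhaustive search. The random families in our upper bounds are related to the separating collections of \citet{FLPS16}. Lemma~\ref{lem:pairs} says that our tree yields a system of set pairs in the sense of \citet{Bol65}. Lower bounds based on having to guess a bit without querying it originate with \citet{Yao90}. Lemma~\ref{lem:few} is an error-free variant of the unpredictability results of \citet{MW17} and \citet{Vio18}; we derived it from the theorem of \citet{HMS23} in order to cover every sublinear depth.

We close with two directions for further research. First, Theorem~\ref{thm:main}(ii) does not cover schemata of linear depth, nested substitutions, or auxiliary variables. It would be useful to know the optimal bases when these are allowed.

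Second, that theorem charges one symbol for a goal of any length. It gives no lower bound on formulas of $L_N$ for games of polynomial size, and a superpolynomial bound of this kind would be a major result in complexity theory. For each of the three concepts, the statement that $\pi$ is not a solution of $G$ is in $\mathsf{NP}$. If $\mathsf{NP}$ had formulas of polynomial size, fixing the input bits that describe $G$ would thus give characterisations of size polynomial in $|G|$. A more accessible question is whether natural syntactic classes of goals admit bases below $\phi$ and $\sigma$.

\end{document}
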